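\documentclass{lmcs}

\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\SL}{\mathrm{SL}}
\newcommand{\ATLs}{\mathrm{ATL}^{*}}
\newcommand{\ATLsmp}{\mathrm{ATL}^{*}_{\mathsf{mp}}}
\newcommand{\Goals}{\mathcal{L}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Ac}{\mathit{Ac}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\col}{\mathit{col}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\mpf}{\mathit{mp}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\mem}{\mathit{in}}
\newcommand{\Mv}{\mathit{Mv}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\Cone}{\mathrm{Cone}}
\newcommand{\Xop}{\mathbf{X}}
\newcommand{\Uop}{\mathbin{\mathbf{U}}}
\newcommand{\Fop}{\mathbf{F}}
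\newcommand{\Gop}{\mathbf{G}}

\begin{document}

\title[Strategy Logic with Borel and Mean-Payoff Goals]{Decidability of
  Strategy Logic\texorpdfstring{\\}{ }with Borel and Mean-Payoff Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Strategy Logic can name and reuse strategies, but its goals are
  $\omega$-regular. We determine which Borel goals can be added without losing
  decidability, for deterministic perfect-recall strategies over finite
  concurrent game structures with perfect information. For every finite family
  of Borel goals, model checking is decidable if and only if two conditions
  hold: each goal is a finite Boolean combination of $F_\sigma$ sets, and
  finite two-player games with Boolean combinations of these goals and Muller
  conditions are decidable. The same conditions characterise the finite
  families of Borel predicates on branches that keep Rabin's monadic theory of
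  the infinite tree decidable. The main step is a lower bound: any single
  Borel goal that violates the first condition makes both logics undecidable,
  already on a fixed one-agent structure. We apply the characterisation to
  mean payoff, defined by the limit inferior. The one constraint $\mpf\geq1$
  causes undecidability on a structure with one agent, two states and weights
  $0$ and $1$. With strict constraints $\mpf>q$ only, the full logic is
  decidable in one dimension and undecidable in several. Non-strict
  constraints are decidable in every dimension when they occur only
  positively.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Strategy Logic ($\SL$) \cite{CHP10,MMPV14} extends $\ATLs$ \cite{AHK02} with
variables that range over strategies. A formula can fix a profile, let some
agents deviate, and refer to both outcomes. This makes $\SL$ a standard
language for equilibria and rational synthesis. Its model-checking problem is
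decidable by the tree-automata methods behind Rabin's theorem \cite{Rab69}.

The goals of $\SL$ are temporal formulae, and so cannot measure long-run
performance. Najib \cite{Naj26} recently attached mean-payoff constraints
$\mpf_j\geq q$ to the modalities of $\ATLs$, and proved that the resulting
logic $\ATLsmp$ is no harder than $\ATLs$ in one dimension. He also observed
that a direct treatment of the core would need Strategy Logic with payoffs.
This raises the question of whether $\SL$ remains decidable with mean-payoff
goals and, more generally, of which non-regular goals it can accommodate.

An obvious necessary condition is that two-player games with the new goals can
be solved. We show that, for Borel goals, exactly one more condition is
needed, and that it is topological. Call a set of infinite words \emph{tame}
if it is a finite Boolean combination of $F_\sigma$ sets. For every finite
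family $\Goals$ of Borel goals,
\[
  \SL[\Goals]\text{ is decidable}
  \quad\Longleftrightarrow\quad
  \begin{array}{l}
    \text{every goal in $\Goals$ is tame, and}\\
    \text{two-player Muller $\Goals$-games are decidable.}
  \end{array}
\]
A Muller $\Goals$-game is played on a finite graph, and its objective is a
Boolean combination of goals and Muller conditions. Throughout the paper,
information is perfect, transitions are deterministic, and strategies are
deterministic and have perfect recall.

\paragraph{Contributions.}
We prove the following results.

\begin{enumerate}[(1)]
\item \emph{A general lower bound.} Let $L$ be any Borel goal that is not
  tame. Then $\SL[L]$ is undecidable on a fixed one-agent structure, and so is
  the monadic second-order (MSO) theory of the infinite tree with a predicate
  for the branches in $L$ (\autoref{thm:lower}). The goal need not be
  prefix-independent or effectively given, and one family of sentences works
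  for every $L$.

\item \emph{Characterisation.} For tame goals, model checking with arbitrary
  quantifier alternation reduces to one two-player game
  (\autoref{prop:reduction}). This gives the equivalence displayed above, for
  $\SL$ and for MSO on trees (\autoref{thm:main}).

\item \emph{Strict and non-strict thresholds.} With the single constraint
  $\mpf\geq1$, $\SL$ is undecidable on the two-state game of
  \cite[Section~8.1]{Naj26} (\autoref{thm:nonstrict}). With strict
  constraints on one dimension, it is decidable for any number of agents and
  thresholds (\autoref{thm:strict}).

\item \emph{Positive guarantees.} If all constraints are non-strict and occur
  under an even number of negations, model checking is decidable in any number
  of dimensions (\autoref{thm:positive}).
\end{enumerate}

\autoref{tab:main} collects the consequences for mean payoff.

\begin{table}[!ht]
  \centering
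  \caption{Model checking Strategy Logic with mean-payoff constraints under
    perfect recall.}
  \label{tab:main}
  \small
  \begin{tabular}{llcc}
    \toprule
    Constraints & Occurrences & One dimension & Several dimensions\\
    \midrule
    $\mpf_j\geq q$ & arbitrary
      & undecidable (Thm.~\ref{thm:nonstrict})
      & undecidable \cite{Vel15}\\
    $\mpf_j>q$ & arbitrary
      & decidable (Thm.~\ref{thm:strict})
      & undecidable (Prop.~\ref{prop:strict-multi})\\
    $\mpf_j\geq q$ & positive
      & \multicolumn{2}{c}{decidable (Thm.~\ref{thm:positive})}\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Related work.}
Quantitative versions of $\SL$ have been studied over one-counter games
\cite{BGM15} and with degrees of satisfaction \cite{BKM23}. Velner
\cite{Vel15} proved that two-player games with Boolean combinations of
multi-dimensional mean-payoff constraints are undecidable. His result carries
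over to $\SL$, but its proof depends on the interaction of several dimensions.
Our one-dimensional game algorithm follows the recursive scheme of Zielonka
\cite{Zie98}, which has been used for mean-payoff parity games \cite{CHJ05}.
Hunter and Raskin \cite{HR14} give a recursive algorithm for interval
objectives without a temporal condition. Our treatment of positive guarantees
uses a theorem of Kopczy\'nski \cite{Kop06} in the same way as \cite{VCD15}.

Rabin \cite{Rab69} showed that $F_\sigma$ sets of branches can be coded by
sets of nodes, and \autoref{sec:reduction} relies on this coding.
Quantification over arbitrary sets of branches is undecidable \cite{She75}.
Quantification over Borel sets is decidable on the real line \cite{Man24}. For
the tree, Boja\'nczyk, Casares, Manthe and Parys \cite{BCMP26} reduced its
decidability to a conjecture on finite-memory determinacy. A recent preprint
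\cite{Bor26} shows that this theory is undecidable, even if the quantifiers
range over tame sets only. That is the closest result to ours. It concerns a
logic that can choose sets of branches. In \autoref{thm:lower} the set of
branches is fixed in advance, only sets of nodes are quantified, and the
conclusion holds for \emph{every} Borel set that is not tame. Our argument
also gives a short proof of the undecidability result of \cite{Bor26}
(\autoref{rem:borel}).

The lower bound forces a quantified object to be constant on part of the
structure and then reads a computation from it. This plan is familiar from
\cite{She75,BPT16,BKS19}. On $\omega$-words, adding a non-regular language as
a predicate on \emph{quantified} sets gives undecidability under mild
assumptions \cite{BKSZ20}. Our predicates apply only to the colours of a
branch, which leaves room for decidable non-regular extensions.

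\section{A motivating example}\label{sec:example}

A strategy that is never followed can still be consulted. The next example
shows that this lets $\SL$ detect the topological complexity of a goal.

\begin{exa}[Strategies as monitors]\label{exa:monitor}
  There is one agent and there are two states, $0$ and $1$. The weight of a
  state is its name, and in every round the agent chooses the next state. Up
  to the names of states and actions, this is the game of
  \cite[Section~8.1]{Naj26}. Let $p$ hold at state $0$ only. For a strategy
  variable $x$, the formula $\mem(x)=(1,x)\Xop p$ says that $x$ would move to
  $0$ after the current history. We read this as an alarm raised by $x$. For a
  goal $L$, consider
  \[
    \exists x\,\forall y\,(1,y)
    \bigl(L\leftrightarrow\Fop\Gop\neg\mem(x)\bigr).
  \]
  The sentence asks for a monitor that raises finitely many alarms on exactly
  the plays in $L$.
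\end{exa}

For the goal $\mpf>\frac12$ the sentence is true. The monitor keeps a counter
$k\geq1$. Whenever the current average is below $\frac12+\frac1k$, it raises
an alarm and increments $k$. Once such a monitor has been chosen, the goal can
be replaced by a temporal formula. This is the idea behind our decidability
results.

For the goals $\mpf\geq\frac12$ and $\mpf\geq1$ the sentence is false, and no
finite combination of monitors does better (\autoref{lem:nontame}). We shall
see that a Borel goal with this property contains copies of the parity
condition with arbitrarily many priorities. A single sentence can then use as
many priorities as a given Turing machine takes steps.

\section{Models and logic}\label{sec:model}

For a finite alphabet $\Sigma$, we regard $\Sigma^*$ as a tree under the
prefix order $\sqsubseteq$. Its \emph{branches} are the words of
$\Sigma^\omega$, with the product topology. We write $\Inf(\pi)$ for the set
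of letters that occur infinitely often in $\pi$.

\subsection{Goals and presentations}

Fix a finite set $\Gamma$ of at least two \emph{colours}. A \emph{goal} is a
set $L\subseteq\Gamma^\omega$. A labelling $c:\Sigma^*\to\{0,\dots,N\}$
\emph{presents} the set $\Par(c)$ of branches $\pi$ such that the least value
taken by $c$ on infinitely many prefixes of $\pi$ is even. The labelling need
not be regular or computable. The following fact is standard.

\begin{lem}[Presentations]\label{lem:present}
  A set $K\subseteq\Sigma^\omega$ is tame iff $K=\Par(c)$ for some $N$ and
  some $c:\Sigma^*\to\{0,\dots,N\}$. If $K$ is $F_\sigma$, then $c$ can be
  chosen with values in $\{1,2\}$.
\end{lem}

\begin{proof}
  The branches on which a given value occurs finitely often form an $F_\sigma$
  set, so $\Par(c)$ is tame. Conversely, let $K$ be the union of closed sets
  $F_0\subseteq F_1\subseteq\cdots$. Let $m(u)$ be the least $n$ such that $u$
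  is a prefix of a word in $F_n$, or $\infty$ if there is none. Then $m$ is
  non-decreasing along every branch, and bounded exactly along those in $K$.
  Put $c(u)=1$ if $m(u)$ is infinite or exceeds the value at the parent of
  $u$, and $c(u)=2$ otherwise. This presents $K$. A Boolean combination of
  such sets is presented by running a deterministic parity automaton on the
  tuple of their labellings.
\end{proof}

\paragraph{Mean payoff.}
When the colours are weight vectors in $\mathbb{Z}^d$, we write $\mpf_j(\pi)$
for the limit inferior of the averages of the prefixes of $\pi$ in dimension
$j$. We omit $j$ if $d=1$. For $q\in\mathbb{Q}$, the goals $\mpf_j>q$ and
$\mpf_j\geq q$ are \emph{strict} and \emph{non-strict constraints}. The strict
constraint is the union, over $n\geq1$, of the closed sets
\begin{equation}\label{eq:closed}
  \bigl\{\pi:\text{every prefix of $\pi$ of length $t$ has $j$-th weight at
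  least }(q+\tfrac1n)t-n\bigr\}.
\end{equation}
It is therefore $F_\sigma$. The non-strict constraint is a countable
intersection of strict ones, and hence Borel.

\subsection{Syntax and semantics}

\begin{defi}[Game structure]
  A \emph{game structure} is a tuple
  $\game=\langle\Ag,\Ac,\St,\sinit,\tr,\lab,\col\rangle$. Here $\Ag$, $\Ac$
  and $\St$ are finite non-empty sets of agents, actions and states,
  $\sinit\in\St$, and $\tr:\St\times\Ac^{\Ag}\to\St$ is the transition
  function. The map $\lab$ assigns a set of atomic propositions to each state,
  and $\col:\St\to\Gamma$. A \emph{strategy} is a function $\St^+\to\Ac$. A
  play $s^0s^1\cdots$ \emph{satisfies} a goal $L$ if
  $\col(s^1)\col(s^2)\cdots\in L$.
\end{defi}

Let $\game_\Gamma$ be the one-agent structure with $\St=\Ac=\Gamma$,
$\tr(s,a)=a$ and $\col(s)=s$, in which each state is labelled by its own name.
Its initial state is arbitrary. \autoref{exa:monitor} describes
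$\game_{\{0,1\}}$.

\begin{defi}
  For a family $\Goals=(L_1,\dots,L_r)$ of goals, the formulae of
  $\SL[\Goals]$ are
  \[
    \varphi::=p\mid L_j\mid\neg\varphi\mid\varphi\wedge\varphi\mid
    \Xop\varphi\mid\varphi\Uop\varphi\mid\exists x\,\varphi\mid(i,x)\varphi,
  \]
  where $p$ is an atomic proposition, $x$ a strategy variable and $i$ an
  agent. A \emph{sentence} has no free variable, and each of its temporal
  operators and goals lies in the scope of a binding for every agent. A
  formula is \emph{positive} if every goal occurs under an even number of
  negations.
\end{defi}

Formulae are evaluated at a history $h$ from $\sinit$, under an assignment
$\chi$ of strategies to variables and agents. The \emph{outcome} is the play
that extends $h$ with each agent $i$ following $\chi(i)$. A proposition is
read at the last state of $h$. The operators $\Xop$ and $\Uop$ move along the
prefixes of the outcome, and $L_j$ holds if the outcome satisfies $L_j$. The
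quantifier $\exists x$ chooses a new value for $\chi(x)$, and the binding
$(i,x)$ sets $\chi(i)$ to $\chi(x)$. We write $\game\models\varphi$ if the
sentence $\varphi$ holds at the history $\sinit$. The model-checking problem
is to decide this relation, given $\game$ and $\varphi$.

A goal is thus evaluated on the whole play, including $h$. For
prefix-independent goals, such as mean-payoff constraints, the history makes
no difference. Our lower bounds evaluate goals at the initial history only.

\subsection{Monadic logic and two-player games}

For $K_1,\dots,K_r\subseteq\Sigma^\omega$, MSO over
$(\Sigma^*,K_1,\dots,K_r)$ has variables for sets of nodes and three kinds of
atoms: $X\subseteq Y$; ``$ua\in Y$ for some $u\in X$'', for each $a\in\Sigma$;
and ``$X$ contains all prefixes of some branch in $K_j$''. Nodes, the prefix
order and branches are definable as usual. There are no variables for sets of
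branches. For a goal $L$, let $L^\game\subseteq\St^\omega$ be its preimage
under $\col$.

\begin{lem}[Translations]\label{lem:translate}
  The following translations are effective and do not depend on the
  interpretation of the goals.
  \begin{enumerate}[\em(1)]
  \item From $\game$ and an $\SL[\Goals]$ sentence $\varphi$ one obtains an
    MSO sentence $\Phi$ such that $\game\models\varphi$ iff
    $(\St^*,L_1^\game,\dots,L_r^\game)\models\Phi$. If $\varphi$ is positive,
    then $\Phi$ is monotone in its $r$ predicates.
  \item From an MSO sentence $\Phi$ one obtains an $\SL[\Goals]$ sentence
    $\varphi$ such that $(\Gamma^*,\Goals)\models\Phi$ iff
    $\game_\Gamma\models\varphi$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Both adapt known translations for logics without goals; see \cite{LM15}.

  \emph{(1)} A node $u$ represents the sequence $\sinit u$, and a strategy is
  a partition of the nodes indexed by $\Ac$. After renaming the variables
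  apart, the variable bound to each agent is known from the syntax. The
  outcome from a node is a definable branch. Each semantic clause can
  therefore be written in MSO, with no change of polarity.

  \emph{(2)} Fix $a_0\in\Gamma$. Let a strategy $x$ represent the set
  $X=\{u:x(\sinit u)=a_0\}$. Every set is represented, since $|\Gamma|\geq2$.
  With $\mem(x)=(1,x)\Xop a_0$, the three atoms become
  \begin{gather*}
    \forall z\,(1,z)\,\Gop\bigl(\mem(x)\to\mem(y)\bigr),\qquad
    \exists z\,(1,z)\,\Fop\bigl(\mem(x)\wedge\Xop(a\wedge\mem(y))\bigr),\\
    \exists z\,(1,z)\bigl(L_j\wedge\Gop\,\mem(x)\bigr).
  \end{gather*}
  These are correct because every branch is the outcome of some strategy $z$.
  Set quantifiers become strategy quantifiers.
\end{proof}

\begin{defi}[Muller $\Goals$-game]
  An \emph{arena} consists of a finite set $V$ of vertices, an initial vertex,
  a colouring $\col:V\to\Gamma$ and, for each $v\in V$, a non-empty family
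  $\Mv(v)$ of non-empty subsets of $V$. In each round, player~$1$ chooses a
  set in $\Mv(v)$, where $v$ is the current vertex, and player~$2$ chooses the
  next vertex from that set. In a \emph{Muller $\Goals$-game}, the objective
  of player~$1$ is a Boolean combination of conditions ``$v\in\Inf(\pi)$'' and
  ``$\pi$ satisfies $L_j$''. These games are \emph{decidable} if one can
  decide, given the arena and the objective, whether player~$1$ has a winning
  strategy.
\end{defi}

\section{Reduction to two-player games}\label{sec:reduction}

If the goals are replaced by presentations, the sentence $\Phi$ becomes a
regular property of labelled trees. We let player~$1$ produce the labellings
together with an accepting run, and use the objective of the game to check
that the labellings are correct. No presentation has to be computed.

\begin{lem}[Labelling game]\label{lem:labelling}
  Let $\game$, $\varphi$ and $\Phi$ be as in \autoref{lem:translate}(1), and
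  let $\Delta\subseteq\mathbb{N}$ be finite and non-empty. One can compute an
  arena $H$ with parity conditions $\Acc,P_1,\dots,P_r$, where the $P_j$ have
  priorities in $\Delta$, such that the following are equivalent for all goals
  $K_1,\dots,K_r$ and $K'_1,\dots,K'_r$.
  \begin{enumerate}[\em(1)]
  \item Player~$1$ wins $H$ for
    $\Acc\wedge\bigwedge_j\bigl((K_j\to P_j)\wedge(P_j\to K'_j)\bigr)$.
  \item There are labellings $c_j:\St^*\to\Delta$ with
    $K_j^\game\subseteq\Par(c_j)\subseteq(K'_j)^\game$ for all $j$, such that
    $(\St^*,\Par(c_1),\dots,\Par(c_r))\models\Phi$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Membership of a branch in $\Par(c_j)$ is MSO-definable from $c_j$. The last
  requirement of~(2) is thus an ordinary MSO property of the labelling
  $(c_1,\dots,c_r):\St^*\to\Delta^r$. By Rabin's theorem \cite{Rab69}, one can
  compute a nondeterministic parity tree automaton for this property. Let $Q$
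  be its set of states. Adding a rejecting sink, we may assume that every
  state has a transition.

  The vertices of $H$ are the triples $(q,s,\ell)\in Q\times\St\times\Delta^r$,
  and the initial vertex has the initial automaton state. The colour of
  $(q,s,\ell)$ is $\col(s)$. Its priority for $\Acc$ is that of $q$, and its
  priority for $P_j$ is $\ell_j$. For each transition
  $(q,\ell',(q_t)_{t\in\St})$, the family $\Mv(q,s,\ell)$ contains the set
  $\{(q_t,t,\ell'):t\in\St\}$.

  Player~$2$ thus chooses a branch of $\St^*$. A strategy of player~$1$
  amounts to a labelling of $\St^*$ together with a run on it. The strategy
  ensures $\Acc$ iff the run is accepting. It ensures the $j$-th pair of
  implications iff $c_j$ satisfies the two inclusions in~(2).
\end{proof}

\begin{prop}[Reduction]\label{prop:reduction}
  Given $\game$, a sentence $\varphi$ and a number $N$, one can compute a
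  Muller $\Goals$-game with the following property. If every goal of $\Goals$
  has a presentation with values at most $N$, then $\game\models\varphi$ iff
  player~$1$ wins the game.
\end{prop}

\begin{proof}
  Apply \autoref{lem:labelling} with $\Delta=\{0,\dots,N\}$ and
  $K_j=K'_j=L_j$. Composing a presentation of $L_j$ with $\col$ gives one of
  $L_j^\game$. Hence labellings satisfying the inclusions exist, and
  condition~(2) says exactly that $\Phi$ holds for
  $L_1^\game,\dots,L_r^\game$.
\end{proof}

\begin{prop}\label{prop:converse}
  If every goal of $\Goals$ is tame, then Muller $\Goals$-games reduce to the
  MSO theory of $(\Gamma^*,\Goals)$.
\end{prop}

\begin{proof}
  Fix a finite $\Delta$ such that every goal has a presentation with values in
  $\Delta$. Given a game, build an alternating automaton over
  $\Delta^r$-labellings of $\Gamma^*$, with states $V\times\Delta^r$. In a
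  state with vertex $v$, on reading the label $\ell$, its transition is
  \[
    \bigvee_{S\in\Mv(v)}\ \bigwedge_{v'\in S}
    \bigl(\text{go in direction $\col(v')$ with state }(v',\ell)\bigr).
  \]
  Its Muller condition is the objective of the game, with $L_j$ replaced by
  the parity condition on the $j$-th component of the labels. On a labelling
  that presents all the goals, the acceptance game is the given game. The
  language of the automaton is effectively MSO-definable \cite{MS95}, and
  ``the labelling presents the goals'' is expressible over
  $(\Gamma^*,\Goals)$. Player~$1$ wins iff some labelling has both properties.
\end{proof}

\section{Undecidability beyond tame goals}\label{sec:lower}

The lower bound has two parts. We first write a sentence that verifies an
accepting computation when its branch predicate is a parity condition with
sufficiently many priorities. We then show that a Borel goal that is not tame
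contains a copy of every such condition.

\subsection{Selectors}

We work in an infinitely branching tree. Let $D$ consist of the \emph{control
letters} $a_j,b_j$ and the \emph{tape letters} $t_j$, for $j\in\mathbb{N}$,
ordered as $a_0<b_0<t_0<a_1<b_1<t_1<\cdots$. We call $j$ the \emph{index} of
$a_j$ and $b_j$. Coding the letter in position $k\geq0$ by $1^k0$ interprets
$D^*$, with its prefix and sibling orders, in the binary tree. It identifies
$D^\omega$ with the binary branches that contain infinitely many zeros. The
three kinds of letters are definable by counting siblings modulo $3$.

A \emph{selector} is a function $\theta:D^*\to\mathbb{N}$. It is represented
by the set of nodes $v\,a_{\theta(v)}$, and a step from $v$ to
$v\,a_{\theta(v)}$ is a \emph{$\theta$-step}. The \emph{region} $R(u,\theta)$
is the least set that contains $u$ and, with each node $v$, contains
\[
  v\,t_i\quad(i\in\mathbb{N})
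  \qquad\text{and}\qquad
  v\,a_j,\ v\,b_j\quad(j\geq\theta(v)).
\]
When $\theta$ is the constant $j$, we write $\Cone(u,j)$ for this region.

\begin{defi}[Certified pair]
  Let $K\subseteq D^\omega$ and $E\subseteq D^*$. A pair $(u,\theta)$ is
  \emph{certified} for $K$ and $E$ if
  \begin{enumerate}[(1)]
  \item $v\,a_{\theta(v)}\in E$ for every node $v$, and
  \item $K$ contains every branch that passes through $u$, remains in
    $R(u,\theta)$ from then on, and takes infinitely many $\theta$-steps.
  \end{enumerate}
\end{defi}

Regions and certification are MSO-definable. Indeed, a control child of $v$
has index at least $\theta(v)$ iff it is not to the left of the selected
child. The definitions never compare the values of $\theta$ at different
nodes. The next lemma shows that a parity condition makes this comparison for
us.

For $n\in\mathbb{N}$, give $a_j$ priority $2j$ and $b_j$ priority $2j+1$ when
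$j\leq n$. Give all other letters priority $2n+1$. Let $K_n$ be the set of
branches whose least priority occurring infinitely often is even, and put
$E_n=\{v\,a_j:v\in D^*,\ j\leq n\}$.

\begin{lem}[Constancy]\label{lem:constant}
  For $K=K_n$ and $E=E_n$, the following hold.
  \begin{enumerate}[\em(1)]
  \item If $\theta$ is constant with value at most $n$, then $(u,\theta)$ is
    certified for every $u$.
  \item If $(u,\theta)$ is certified, then there are a node $v$ and an index
    $j\leq n$ such that $\Cone(v,j+1)\subseteq R(u,\theta)$ and $\theta$ has
    the constant value $j$ on $\Cone(v,j+1)$.
  \end{enumerate}
\end{lem}

\begin{proof}
  \emph{(1)} Let $j$ be the value of $\theta$. Every step inside $\Cone(u,j)$
  has priority at least $2j$, and every $\theta$-step has priority exactly
  $2j$.

  \emph{(2)} Put $R=R(u,\theta)$ and, for $v\in R$, put
  $R_j(v)=R\cap\Cone(v,j)$. Choose the largest $j$ such that, for some
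  $v_0\in R$, we have $\theta\geq j$ throughout $R_j(v_0)$. The value $0$
  qualifies, and $j\leq n$ because $\theta\leq n$. Let $P=R_j(v_0)$. For every
  $v\in P$ we have $R_{j+1}(v)\subseteq P$. By the maximality of $j$, the set
  $R_{j+1}(v)$ therefore contains a node where $\theta=j$.

  Suppose that, for every $v\in P$, the set $R_{j+1}(v)$ also contains a node
  where $\theta>j$. Starting at $v_0$, repeat the following two moves forever,
  where $v$ denotes the current node.
  \begin{itemize}
  \item Go to a node of $R_{j+1}(v)$ where $\theta=j$, and take the letter
    $b_j$.
  \item Go to a node of $R_{j+1}(v)$ where $\theta>j$, and take the
    $\theta$-step.
  \end{itemize}
  Both moves remain in $P$. The resulting branch stays in $R$ and takes
  infinitely many $\theta$-steps. After $v_0$, it uses only tape letters,
  control letters of index greater than $j$, and the letter $b_j$, which
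  occurs infinitely often. Its least recurring priority is therefore $2j+1$.
  This contradicts certification.

  Hence $\theta$ has the constant value $j$ on $R_{j+1}(v)$ for some $v\in P$.
  If $w\in R_{j+1}(v)$, then $\theta(w)=j$, so all children of $w$ in
  $\Cone(v,j+1)$ belong to $R$. By induction on length,
  $R_{j+1}(v)=\Cone(v,j+1)$.
\end{proof}

\subsection{Encoding computations}

Let $M$ be a deterministic Turing machine with a one-way infinite tape,
started on the blank tape. It \emph{accepts} if it enters its accepting state,
where it halts, and \emph{rejects} if it halts in another state. Write
configurations as $\omega$-words over a finite alphabet $A$. Let
$C_0,C_1,\dots$ be the computation and $\vdash$ the one-step relation. The
initial configuration, the accepting configurations and $\vdash$ are definable
in MSO over $\omega$-words.

\begin{prop}\label{prop:machine}
  From $M$ one can compute an MSO sentence $\Phi_M$ over the binary tree with
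  one branch predicate, such that:
  \begin{enumerate}[\em(1)]
  \item if $M$ accepts, then $(\{0,1\}^*,K)\models\Phi_M$ for some tame $K$;
  \item if $M$ rejects, then $(\{0,1\}^*,K)\not\models\Phi_M$ for every
    $K\subseteq\{0,1\}^\omega$.
  \end{enumerate}
\end{prop}

\begin{proof}
  We describe the sentence over $D^*$. Given a labelling $\ell:D^*\to A$, a
  selector $\theta$ and a node $v$, define the word
  $\conf(\theta,v)\in A^\omega$ by
  \[
    \conf(\theta,v)[i]\;=\;\ell\bigl(v\,t_i\,a_{\theta(v\,t_i)}\bigr).
  \]
  Its positions are the tape children of $v$, in sibling order, and the letter
  at a position is the label of the selected child. Every MSO property of
  $\conf(\theta,v)$, or of the pair $\conf(\theta,v)$, $\conf(\theta',v)$ at
  the same node $v$, is therefore definable in the tree.

  The sentence $\Phi_M$ asserts that there are a set $E$ and a labelling
  $\ell$ with the following two properties, where certification refers to $K$
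  and $E$.
  \begin{description}
  \item[Start] There is a certified pair $(u,\theta)$ with
    $\conf(\theta,v)=C_0$ for all $v\in R(u,\theta)$.
  \item[Step] For every certified pair $(u,\theta)$, either $\conf(\theta,v)$
    is accepting for some $v\in R(u,\theta)$, or there is a certified pair
    $(u',\theta')$ with $R(u',\theta')\subseteq R(u,\theta)$ and
    \[
      \conf(\theta,v)\vdash\conf(\theta',v)
      \qquad\text{for all }v\in R(u',\theta').
    \]
  \end{description}

  \emph{(1)} Let $C_n$ be accepting. Take $K=K_n$ and $E=E_n$. Put
  $\ell(v\,t_i\,a_j)=C_j[i]$ for all $v$, $i$ and $j\leq n$, and define $\ell$
  arbitrarily elsewhere. By \autoref{lem:constant}(1), the root and the
  constant selector $0$ witness Start.

  For Step, let $(u,\theta)$ be certified, and take $v$ and $j$ from
  \autoref{lem:constant}(2). The set $\Cone(v,j+1)$ is closed under tape
  children, so $\conf(\theta,w)=C_j$ for every $w$ in it. If $j=n$, this
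  configuration is accepting. Otherwise let $\theta'$ be the constant $j+1$.
  The pair $(v,\theta')$ is certified, its region is
  $\Cone(v,j+1)\subseteq R(u,\theta)$, and $\conf(\theta',w)=C_{j+1}$ for
  every $w$.

  In the binary tree, label each node that completes the code of a letter with
  the priority of that letter, and label all other nodes with $2n+1$. This
  presents a tame set that agrees with $K_n$ on the codes of branches of
  $D^*$. No other branches matter for $\Phi_M$.

  \emph{(2)} Let $M$ reject in the configuration $C_m$, and suppose that Start
  and Step hold for some $K$, $E$ and $\ell$. We claim that for each $j\leq m$
  there is a certified pair $(u_j,\theta_j)$ with $\conf(\theta_j,v)=C_j$ for
  all $v\in R(u_j,\theta_j)$. For $j=0$ this is Start. Given the pair for $j$,
  the first alternative of Step fails, since $C_j$ is not accepting. The
  second alternative gives a certified pair whose configuration, at every node
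  of its region, is a successor of $C_j$. If $j<m$, this successor is
  $C_{j+1}$, which proves the claim. If $j=m$, we have a contradiction,
  because regions are non-empty and $C_m$ has no successor.
\end{proof}

\begin{rem}\label{rem:borel}
  The accepting and the rejecting machines are recursively inseparable. The
  sentences $\exists K\,\Phi_M$ therefore show that MSO with quantification
  over Borel sets of branches, or over tame sets, is undecidable. This is the
  result of \cite{Bor26}, obtained here with one outermost quantifier over
  sets of branches.
\end{rem}

\subsection{Embedding tame sets}

An \emph{embedding} is a map $e:\{0,1\}^*\to\Gamma^*$ such that, for every
$u$, the words $e(u0)$ and $e(u1)$ are incomparable extensions of $e(u)$. It
extends to branches by taking limits. The proof below begins with the argument
of Wadge's lemma \cite[Section~21.E]{Kec95}. Two spare priorities then turn a
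continuous reduction into an embedding.

\begin{lem}[Universality]\label{lem:embed}
  Let $L\subseteq\Gamma^\omega$ be Borel and not tame. For every tame
  $K\subseteq\{0,1\}^\omega$ there is an embedding $e$ with $e^{-1}(L)=K$.
\end{lem}

\begin{proof}
  Let $K=\Par(c)$, where $c$ has values in $\{0,\dots,N\}$. Put
  $\Sigma=\{0,\dots,N+2\}$, and let $P\subseteq\Sigma^\omega$ be the tame set
  of words whose least recurring letter is even. Consider the game in which
  players I and II alternately produce the letters of words
  $x\in\Sigma^\omega$ and $y\in\Gamma^\omega$, respectively, and II wins if
  \[
    x\in P\iff y\in L.
  \]
  The game is Borel and hence determined \cite{Mar75}. A winning strategy of I
  would exhibit $L$ as a continuous preimage of the complement of $P$, and $L$
  would be tame. Thus II has a winning strategy. It defines a map
  $g:\Sigma^*\to\Gamma^*$ that preserves lengths and prefixes, and whose
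  extension to infinite words satisfies $g^{-1}(L)=P$.

  For every $z\in\Sigma^*$, exactly one of the words $z\,(N{+}1)^\omega$ and
  $z\,(N{+}2)^\omega$ lies in $P$. Their images under $g$ are therefore
  different. Choose $m(z)\geq1$ such that
  \[
    g\bigl(z\,(N{+}1)^{m(z)}\bigr)\neq g\bigl(z\,(N{+}2)^{m(z)}\bigr).
  \]
  Define $f:\{0,1\}^*\to\Sigma^*$ by mapping the empty word to itself and
  setting
  \[
    f(ub)=f(u)\cdot(N{+}1{+}b)^{m(f(u))}\cdot c(ub)
    \qquad(b\in\{0,1\}).
  \]
  Let $e=g\circ f$. The words $e(u0)$ and $e(u1)$ are distinct extensions of
  $e(u)$ of the same length, so $e$ is an embedding. For a branch $\pi$, the
  word $f(\pi)$ lists the labels along $\pi$, separated by letters larger than
  $N$. Hence $\pi\in K$ iff $f(\pi)\in P$ iff $e(\pi)\in L$.
\end{proof}

\subsection{The characterisation}

\begin{thm}[Lower bound]\label{thm:lower}
  Let $L\subseteq\Gamma^\omega$ be Borel and not tame. Then the MSO theory of
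  $(\Gamma^*,L)$ is undecidable, and so is model checking $\SL[L]$ on the
  fixed one-agent structure $\game_\Gamma$.
\end{thm}

\begin{proof}
  Represent an embedding $e$ by the image $u_0$ of the root and the two sets
  $X_b=\{e(ub):u\in\{0,1\}^*\}$. A triple $(u_0,X_0,X_1)$ arises in this way
  iff $X_0$ and $X_1$ are disjoint sets of proper extensions of $u_0$, and
  every node of $Y=\{u_0\}\cup X_0\cup X_1$ has exactly two immediate
  successors in $(Y,\sqsubseteq)$, one in each $X_b$. This is definable. The
  triple interprets the binary tree on $Y$. The images of binary branches are
  the branches of $\Gamma^*$ with infinitely many prefixes in $Y$, so the
  predicate $e^{-1}(L)$ is definable as well. We can therefore compute a
  sentence $\Psi_M$ over $(\Gamma^*,L)$ stating that
  \[
    \bigl(\{0,1\}^*,e^{-1}(L)\bigr)\models\Phi_M
    \quad\text{for some embedding }e .
  \]
  If $M$ accepts, then $\Psi_M$ is true by \autoref{prop:machine}(1) and
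  \autoref{lem:embed}. If $M$ rejects, it is false by
  \autoref{prop:machine}(2). A decision procedure would separate the accepting
  machines from the rejecting ones, which is impossible. The claim for $\SL$
  follows from \autoref{lem:translate}(2).
\end{proof}

\begin{thm}[Characterisation]\label{thm:main}
  For every finite family $\Goals$ of Borel goals over $\Gamma$, the following
  are equivalent.
  \begin{enumerate}[\em(1)]
  \item Model checking $\SL[\Goals]$ is decidable.
  \item The MSO theory of $(\Gamma^*,\Goals)$ is decidable.
  \item Every goal of $\Goals$ is tame, and Muller $\Goals$-games are
    decidable.
  \end{enumerate}
\end{thm}

\begin{proof}
  Item~(1) implies~(2) by \autoref{lem:translate}(2). Item~(2) implies
  tameness by \autoref{thm:lower}, and then decidability of the games by
  \autoref{prop:converse}. Under~(3), \autoref{lem:present} gives a number
  $N$, depending only on $\Goals$, for which \autoref{prop:reduction} applies.
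  This proves~(1).
\end{proof}

\section{Mean-payoff constraints}\label{sec:mp}

We now take the colours to be integer weight vectors and the goals to be
mean-payoff constraints. In the decidability results, the weights and
thresholds are part of the input.

\subsection{Non-strict constraints}

Mean-payoff objectives are known to reach the third level of the Borel
hierarchy \cite{Cha07}. We give a direct proof of the fact that we need, which
also covers a threshold equal to the largest weight.

\begin{lem}\label{lem:nontame}
  If $\Gamma\subseteq\mathbb{Z}$ and $\min\Gamma<q\leq\max\Gamma$, then the
  goal $\mpf\geq q$ is not tame.
\end{lem}

\begin{proof}
  Subtract $q$ from all weights. The threshold becomes $0$, and there are
  letters $w_-<0\leq w_+$. Suppose that $c$ presents the goal. Call
  $(u,\varepsilon)$ \emph{admissible} if $0<\varepsilon\leq|w_-|$ and $u$ is a
  non-empty word with average above $-\varepsilon$. Let $Z(u,\varepsilon)$ be
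  the set of $v\sqsupseteq u$ such that every word between $u$ and $v$,
  inclusive, has average above $-\varepsilon$. This set is closed under
  appending $w_+$.

  Choose an admissible $(u,\varepsilon)$ for which the least label $\mu$ on
  $Z=Z(u,\varepsilon)$ is as large as possible. If $(v,\delta)$ is admissible,
  $v\in Z$ and $\delta\leq\varepsilon$, then $Z(v,\delta)\subseteq Z$. By
  maximality, $Z(v,\delta)$ contains a node labelled $\mu$. We build two
  branches from $u$ that stay in $Z$ and meet the label $\mu$ infinitely
  often.

  At stage $n\geq1$ of the first branch, append one or more letters $w_+$ to
  reach a word $v$ with average above $-\varepsilon/n$. Then go to a node of
  $Z(v,\varepsilon/n)$ labelled $\mu$. This branch has $\mpf\geq0$.

  For the second branch, first append so many letters $w_+$ that no later
  letter changes the average by $\varepsilon/2$ or more. At each stage, append
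  $w_+$ once, and then append $w_-$ as long as the average exceeds
  $-\varepsilon/2$. This ends at a word $v\in Z$, from which we go to a node
  of $Z(v,\varepsilon)$ labelled $\mu$. This branch has
  $\mpf\leq-\varepsilon/2$.

  Both branches have least recurring label $\mu$, but only one satisfies the
  goal.
\end{proof}

\begin{thm}\label{thm:nonstrict}
  If $\Gamma\subseteq\mathbb{Z}$ and $\min\Gamma<q\leq\max\Gamma$, then model
  checking $\SL[\mpf\geq q]$ on $\game_\Gamma$ is undecidable. In particular,
  this holds for the constraint $\mpf\geq1$ on the two-state structure of
  \autoref{exa:monitor}.
\end{thm}

\begin{proof}
  Combine \autoref{lem:nontame} and \autoref{thm:lower}.
\end{proof}

The reduction uses the constraint only in subformulae
$\exists z\,(1,z)(\mpf\geq q\wedge\Gop\,\mem(x))$. These have the form of an
$\ATLsmp$ modality, except that the temporal objective consults a named
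strategy. Undecidability thus arises before any comparison between the payoffs
of two profiles is added to the logic.

\subsection{Strict constraints}

Strict constraints are tame, so it remains to solve the corresponding games.
We turn an arena into an ordinary turn-based graph by inserting a player~$2$
vertex $(v,S)$ for each $S\in\Mv(v)$, with the weight and priorities of $v$.
Every weight is then read twice, which preserves mean payoffs
\cite[Section~4]{Naj26}. For a player $\alpha$, we write $\Attr_\alpha(U)$ for
the set of vertices from which $\alpha$ can force a visit to $U$. Its
complement is a subarena that $\alpha$ cannot leave. All objectives below are
Borel, so the games are determined \cite{Mar75}.

Call a strategy \emph{$q$-uniform} if there are $\varepsilon>0$ and $b$ such
that every consistent history of length $t$ has weight at least
$(q+\varepsilon)t-b$.

\begin{lem}[Uniform margin]\label{lem:uniform}
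  Suppose that a player wins from every vertex of a finite arena for a
  prefix-independent objective contained in $\mpf>q$. Then this player has a
  $q$-uniform winning strategy from every vertex.
\end{lem}

\begin{proof}
  Call the player $\alpha$, and argue by induction on the number of vertices.
  The plays consistent with a winning strategy from some vertex form a
  non-empty compact set, which is covered by the closed sets
  \eqref{eq:closed}. By the Baire category theorem, there is a consistent
  history all of whose consistent continuations lie in one of these sets. The
  residual strategy after this history is winning and $q$-uniform from its
  last vertex $v$. Hence $\alpha$ has such strategies from all of
  $U=\Attr_\alpha(\{v\})$.

  Player $\alpha$ cannot leave the remaining subarena, and so wins from each
  of its vertices within it. By induction, $\alpha$ has $q$-uniform winning
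  strategies there. If the opponent enters $U$, then $\alpha$ switches
  strategy. This happens at most once, and so preserves uniformity.
\end{proof}

\begin{lem}\label{lem:strict-games}
  Muller games with strict constraints on one dimension are decidable.
\end{lem}

\begin{proof}
  We solve games of the following form. There are thresholds $q_0<\dots<q_r$,
  a player called the \emph{guarantor}, and a table $\lambda$ that assigns a
  player to each pair $(X,i)$ with $X\subseteq V$ and $0\leq i\leq r$. A play
  $\pi$ with $\mpf(\pi)\leq q_0$ is lost by the guarantor. Any other play is
  won by $\lambda(\Inf(\pi),i)$, where $i$ is the largest index with
  $\mpf(\pi)>q_i$. The games in the statement have this form, with $q_0$ below
  all weights and thresholds.

  \emph{Algorithm.} We compute the winning regions by recursion on $|V|+r$,
  the empty arena being trivial. Let $\alpha=\lambda(V,0)$ and let $\beta$ be
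  the other player. Compute the following sets.
  \begin{enumerate}[(a)]
  \item For each $v\in V$, the winning region of $\beta$ in the subgame $G_v$
    on $V\setminus\Attr_\alpha(\{v\})$.
  \item If $r\geq1$, the winning region of $\beta$ in the game $G^+$ on the
    same arena, with thresholds $q_1,\dots,q_r$, the corresponding entries of
    $\lambda$, and guarantor $\beta$.
  \item If $\alpha$ is the guarantor, the set of vertices from which $\beta$
    can force $\mpf\leq q_0$. This is an ordinary mean-payoff game
    \cite{EM79}.
  \end{enumerate}
  Player $\beta$ wins the original game from every vertex in these sets.
  For~(a), this is because $\alpha$ cannot leave $G_v$. For~(b), the plays
  that $\beta$ wins in $G^+$ have $\mpf>q_1$, and the two games agree on such
  plays. Case~(c) is immediate.

  If one of the sets, $U$, is non-empty, give $\Attr_\beta(U)$ to $\beta$ and
  solve the remaining subgame recursively. Its winning regions are valid in
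  the original game, since $\beta$ cannot leave it and $\alpha$ loses by
  leaving it. If all the sets are empty, give every vertex to $\alpha$. It
  remains to justify this last case.

  \emph{Strategy of $\alpha$.} The strategy proceeds in stages $n=1,2,\dots$,
  each consisting of the following phases.
  \begin{itemize}
  \item A \emph{visit} phase for each $v\in V$. While the play is in $G_v$,
    follow a winning strategy of $G_v$. Once it is in $\Attr_\alpha(\{v\})$,
    force it to $v$ and end the phase.
  \item If $r\geq1$, a \emph{descent} phase. Follow a winning strategy of
    $G^+$ as long as the average of the whole history exceeds $q_1+1/n$.
  \item A finite \emph{recovery} phase of at least one move, specified below.
  \end{itemize}
  If a visit phase lasts forever, $\alpha$ wins by prefix independence. If a
  descent phase lasts forever, then $\mpf>q_1$, so $\alpha$ wins because the
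  game agrees with $G^+$. Otherwise every vertex is visited infinitely often
  and, if $r\geq1$, we have $\mpf\leq q_1$. Such a play is won by
  $\alpha=\lambda(V,0)$, unless $\mpf\leq q_0$ and $\alpha$ is the guarantor.
  If $\beta$ is the guarantor, one arbitrary move therefore suffices as the
  recovery phase.

  \emph{Recovery.} Suppose that $\alpha$ is the guarantor. Its objective in
  each $G_v$ is then contained in $\mpf>q_0$. Since the set~(c) is empty,
  $\alpha$ can also force $\mpf>q_0$ from every vertex of $V$. By
  \autoref{lem:uniform}, we may choose all these strategies to be
  $q_0$-uniform. Use those for $\mpf>q_0$ in the recovery phases. There are
  then $\varepsilon>0$ and $b>0$ such that the first $t$ moves of any visit or
  recovery phase have weight at least $(q_0+2\varepsilon)t-b$. We may assume
  that $q_0+\varepsilon<q_1$ if $r\geq1$, and that every weight is at least
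  $q_0+\varepsilon-b$.

  Define the \emph{balance} of a history of length $t$ to be its weight minus
  $(q_0+\varepsilon)t$. The recovery phase ends after the first move that
  leaves a non-negative balance. It does end, because $t$ of its moves add at
  least $\varepsilon t-b$ to the balance.

  Every stage after the first thus starts with a non-negative balance. During
  a visit or recovery phase, the balance never falls more than $b$ below its
  value at the start of the phase. Every move of a descent phase is made from
  a history with average above $q_1$, and hence with positive balance, so it
  leaves a balance of at least $-b$. From the second stage on, the balance is
  therefore at least $-(|V|+1)b$. It follows that $\mpf\geq q_0+\varepsilon$,
  and $\alpha$ wins.
\end{proof}

\begin{thm}\label{thm:strict}
  Model checking $\SL$ with strict mean-payoff constraints on one dimension is
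  decidable.
\end{thm}

\begin{proof}
  Strict constraints are $F_\sigma$, so \autoref{prop:reduction} applies with
  $N=2$ for all weights and thresholds. Solve the resulting game by
  \autoref{lem:strict-games}.
\end{proof}

In several dimensions the goals are still tame, but the games become
undecidable. This follows from Velner's reduction \cite[Section~4, in
particular Proposition~1]{Vel15}. Given a two-counter machine, it produces a
turn-based game with weights on edges and a positive Boolean combination
$\Theta$ of conditions ``the lower limit average of $w_j$ is at least $0$''
and ``the upper limit average of $w_j$ is at least $0$''. If the machine does
not halt, player~$1$ can enforce $\Theta$. If it halts then, for some
$\zeta>0$, player~$2$ can falsify $\Theta$ even with all thresholds lowered to
$-\zeta$.

\begin{prop}\label{prop:strict-multi}
  Model checking $\SL$ with strict mean-payoff constraints on several
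  dimensions is undecidable.
\end{prop}

\begin{proof}
  In Velner's game, let player~$2$ also choose a bit $y$ in every round. Take
  as states the pairs consisting of the last edge and the last bit. Obtain
  $\Theta'$ from $\Theta$ by replacing each lower-limit condition on $w_j$
  with $\mpf(w_j+y)>0$, and each upper-limit condition with the equivalent
  $\neg(\mpf(-w_j)>0)$. Consider the objective $\mpf(y)>0\to\Theta'$.

  If the machine does not halt, player~$1$ wins by ignoring the bits, since
  $\mpf(w_j+y)\geq\mpf(w_j)+\mpf(y)$. If it halts, player~$2$ plays a periodic
  sequence of bits with average in $(0,\zeta)$. Then $\Theta'$ implies
  $\Theta$ with thresholds $-\zeta$, which player~$2$ can falsify. Finally,
  the existence of a winning strategy for player~$1$ is an $\SL$ sentence.
\end{proof}

\subsection{Positive sentences}

A non-strict constraint can be approximated from above by strict ones. For
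positive sentences this loses nothing, because the resulting games are closed
under taking limits. Fix a finite arena with a parity condition $\Acc$, sets
of vertices $B_1,\dots,B_r$ and $r$ weight dimensions. For $\varepsilon>0$,
put
\begin{align*}
  \Omega_\varepsilon&=\Acc\wedge\textstyle\bigwedge_j
    \bigl(\Inf\cap B_j\neq\emptyset\ \vee\ \mpf_j>-\varepsilon\bigr),\\
  \Omega_0&=\Acc\wedge\textstyle\bigwedge_j
    \bigl(\Inf\cap B_j\neq\emptyset\ \vee\ \mpf_j\geq0\bigr).
\end{align*}

\begin{lem}\label{lem:limit}
  Player~$1$ wins for $\Omega_0$ iff player~$1$ wins for $\Omega_\varepsilon$
  for every $\varepsilon>0$. This property is decidable.
\end{lem}

\begin{proof}
  \emph{Graphs.} Consider first a finite graph with an initial vertex. Let $X$
  be a reachable set of vertices that induces a strongly connected subgraph
  with at least one edge. Let $Q_X$ be the convex hull of the mean weight
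  vectors of its simple cycles, and put $J_X=\{j:X\cap B_j=\emptyset\}$. Call
  $X$ \emph{good} if its least priority is even and some $z\in Q_X$ has
  $z_j\geq0$ for all $j\in J_X$. Linear programming decides whether a good set
  exists.

  Suppose that for every $\varepsilon>0$ some path $\pi_\varepsilon$ satisfies
  $\Omega_\varepsilon$. Then some set $X$ equals $\Inf(\pi_\varepsilon)$ for
  arbitrarily small $\varepsilon$. Up to a bounded remainder, the prefixes of
  such a path decompose into simple cycles of $X$. An accumulation point of
  their averages thus lies in $Q_X$ and exceeds $-\varepsilon$ on $J_X$. As
  $Q_X$ is compact, $X$ is good.

  Conversely, let $X$ be good, and let $z$ be the combination of the means of
  simple cycles $\gamma$ with coefficients $p_\gamma$. At stage $n$, traverse
  each $\gamma$ exactly $\lfloor np_\gamma/|\gamma|\rfloor$ times. Join these
  traversals by paths in $X$ of bounded length that together visit all of $X$.
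  Stage $n$ has length $n+O(1)$ and weight $nz+O(1)$. During stage $n$, the
  history has length $\Theta(n^2)$ and weight at least $-O(n)$ on $J_X$. The
  path therefore satisfies $\Omega_0$. Hence a graph has a path in $\Omega_0$
  iff it has a good set, iff it has a path in every $\Omega_\varepsilon$.

  \emph{Games.} A \emph{shuffle} of the infinite words $u_0u_2u_4\cdots$ and
  $u_1u_3u_5\cdots$, where the $u_i$ are finite, is the word
  $u_0u_1u_2\cdots$. Kopczy\'nski \cite{Kop06} proved that, if the objective
  of player~$1$ is prefix-independent and closed under shuffles, then on a
  finite arena either player~$1$ wins or player~$2$ has a memoryless winning
  strategy. The objective $\Omega_0$ is of this kind. The recurring vertices
  of a shuffle are those of its two components together. Each prefix sum of a
  shuffle is the sum of one prefix sum from each component, so $\mpf_j\geq0$
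  is preserved when both components satisfy it.

  Thus player~$1$ loses for $\Omega_0$ iff some memoryless strategy of
  player~$2$ leaves a graph with no good set. This is decidable, and such a
  strategy also defeats $\Omega_\varepsilon$ for some $\varepsilon>0$. The
  other implication holds because $\Omega_0\subseteq\Omega_\varepsilon$.
\end{proof}

\begin{thm}\label{thm:positive}
  Model checking positive $\SL$ sentences with non-strict mean-payoff
  constraints is decidable, in any number of dimensions.
\end{thm}

\begin{proof}
  Give each constraint of $\varphi$ its own dimension, and shift and scale the
  weights so that the constraints are $\mpf_j\geq0$ for $1\leq j\leq r$. Apply
  \autoref{lem:labelling} with $\Delta=\{1,2\}$ and $K_j=\emptyset$. Let $B_j$
  be the set of vertices with priority $1$ for $P_j$. The objective in that
  lemma is $\Omega_0$ when $K'_j$ is $\mpf_j\geq0$, and $\Omega_\varepsilon$
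  when $K'_j$ is $\mpf_j>-\varepsilon$. We show that $\game\models\varphi$ iff
  player~$1$ wins for $\Omega_0$, which is decidable by \autoref{lem:limit}.

  If player~$1$ wins, then $\Phi$ holds for some subsets of the goals
  $\mpf_j\geq0$, and so for these goals by monotonicity. Conversely, suppose
  that $\game\models\varphi$ and let $\varepsilon>0$. By monotonicity, $\Phi$
  holds for the goals $\mpf_j>-\varepsilon$. They have presentations with
  values in $\{1,2\}$, so player~$1$ wins for $\Omega_\varepsilon$. By
  \autoref{lem:limit}, player~$1$ wins for $\Omega_0$.
\end{proof}

Once its state subformulae have been evaluated, an $\ATLsmp$ modality is a
positive sentence. Bottom-up evaluation therefore decides $\ATLsmp$ with
multi-dimensional constraints under perfect recall, a case left open in
\cite[Section~7.4]{Naj26}.

\section{Concluding remarks}\label{sec:conclusion}

For a finite family of Borel goals, there are exactly two obstacles to the
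decidability of Strategy Logic and of MSO on trees (\autoref{thm:main}). If
all goals are tame, arbitrary quantifier alternation reduces to one two-player
game, and decidability is that of these games. If some goal is not tame, it
contains parity conditions of every size, and these suffice to verify
computations. For mean payoff in one dimension, the boundary falls between
$\mpf>q$ and $\mpf\geq q$ (\autoref{thm:strict} and \autoref{thm:nonstrict}).

Our decision procedures are non-elementary, as is unavoidable for $\SL$
\cite{MMPV14}, and we have not determined the complexity at a fixed
alternation depth. Both directions of the characterisation use perfect recall,
since presentations and embeddings need not be regular. The results therefore
do not settle whether $\SL$ with one-dimensional mean-payoff constraints is
decidable under finite-memory semantics.

\end{document}
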